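# Spare Agents and the Worst-Case Coverage Time of Sight-Moveable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A fleet of agents has to visit every node of a graph while staying connected to a base. On the sight-moveable graphs of Charrier, Queffelec, Sankur and Schwarzentruber, the smallest fleet that can do so has as many agents as the communication radius. We ask how much time is saved by $s$ agents beyond this minimum. On graphs with $N$ nodes, the worst-case makespan is $\Theta(N^2)$ for $s=0,1$ and $\Theta(N^{3/2})$ for $s=2,3$. The exponent then stops improving: the worst case is $N^{3/2-o(1)}$ whenever $2\le s=o(\log N/\log\log N)$. In contrast, if any two communicating nodes are joined by a movement path of pairwise communicating nodes, the worst case is $\Theta(N^{1+1/(s+1)})$ for every fixed $s$. All upper bounds are attained by polynomial-time algorithms.

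## 1 Introduction

Drones that inspect an area often have to stream their data to a supervising station. Some of them then serve as relays, and the fleet must be large enough to form a chain to the most remote location. An operator who has a few more drones than this would like to know how much shorter the mission becomes.

Charrier et al. [2019] introduced *sight-moveable* graphs, in which an agent can travel from a node $v$ to any node communicating with $v$ without losing contact with $v$. They showed that feasibility is simple on this class. Coverage is possible exactly when the number of agents is at least the *radius* $r$, the largest communication distance from the base. This criterion says nothing about duration. A single unconstrained agent visits $N$ nodes in fewer than $2N$ steps, whereas a chain of relays may have to be dismantled and rebuilt for each new node.

We determine the exponent of the worst-case coverage time with $r+s$ agents, for every fixed number $s$ of *spare* agents.

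- **One spare agent does not change the order of the worst case.** It is $\Theta(N^2)$ for both $s=0$ and $s=1$.
- **Two spare agents always give $O(N^{3/2})$ steps.** This holds whatever the radius, and it is tight for $s=2$ and $s=3$.
- **No constant number of spare agents improves the exponent $3/2$.** There are graphs of radius at most 3 on which $o(\log N/\log\log N)$ agents need $N^{3/2-o(1)}$ steps.

Both plateaus come from one feature of the definition: the path from $u$ to $v$ in sight of $u$ need not be the path from $v$ to $u$ in sight of $v$. Call a graph *straight* if communicating nodes are always joined by a path whose nodes all see each other, as the points of an unobstructed segment do. On straight graphs every spare agent helps, and the worst case is $\Theta(N^{1+1/(s+1)})$ for each fixed $s$.

To our knowledge, no subquadratic upper bound and no superlinear lower bound were known for the coverage time of sight-moveable graphs. As in the original model, agents are anonymous and collisions are ignored. Our lower bounds use general graphs, which need not be planar or of bounded degree.

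Section 2 fixes the model. Sections 3 and 4 treat sight-moveable graphs and straight graphs. Section 5 discusses related work, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Topological graph

A *topological graph* $G=\langle V,\to,\sim\rangle$ consists of a finite set of nodes with a base $B\in V$, a movement relation $\to$ and a communication relation $\sim$. In this paper both relations are reflexive and symmetric, and $u\to v$ implies $u\sim v$. We say that $u$ *sees* $v$ when $u\sim v$, and we write $S(u)$ for the set of nodes that $u$ sees.

**Definition 1 (Sight-moveable topological graph [Charrier et al., 2019]).** $G$ is *sight-moveable* if, whenever $u\sim v$, there is a movement path from $u$ to $v$ inside $S(u)$.

**Definition 2 (Straight topological graph).** $G$ is *straight* if, whenever $u\sim v$, there is a movement path from $u$ to $v$ whose nodes see each other pairwise.

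Straight graphs are sight-moveable. We build examples by unions and by the following operation. A topological graph $G'$ is a *stretching* of $G$ if there is a surjection $\pi:V'\to V$ such that:

1. $u$ sees $v$ in $G'$ if and only if $\pi(u)$ sees $\pi(v)$ in $G$;
2. $\pi$ maps the movement edges of $G'$ onto those of $G$;
3. each set $\pi^{-1}(x)$, whose elements are the *copies* of $x$, is connected by movement edges.

**Lemma 3.** *Unions and stretchings of sight-moveable graphs are sight-moveable. The same holds for straight graphs.*

*Proof.* In a union, each communication edge keeps its movement path. In a stretching, let $u$ see $v$, and take the path of $G$ that the definition gives for $\pi(u)$ and $\pi(v)$. Its preimage is connected by movement edges, contains $u$ and $v$, and lies in $S(u)$. If the nodes of the path see each other pairwise, so do those of the preimage. ∎

### 2.2 Execution

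A *configuration* places $n$ agents on nodes so that the occupied nodes, together with $B$, induce a connected communication graph. Several agents may share a node. An *execution* is a sequence of configurations in which each agent follows a movement edge, possibly a loop, at each step. Its *makespan* is its number of steps. It is *covering* if it starts and ends with all agents on $B$ and every node is occupied at some time. The reverse of an execution is again an execution.

### 2.3 Coverage time

We consider connected graphs with at least two nodes. The *depth* $d(v)$ is the communication distance from $B$ to $v$, and the *radius* is $r=\max_v d(v)$.

**Definition 4 (Worst-case coverage time).** $T_s(N)$ is the maximum, over sight-moveable graphs with at most $N$ nodes, of the least makespan of a covering execution with $r+s$ agents, where $r$ is the radius of the graph. $T_s^{\mathrm{st}}(N)$ is the same maximum over straight graphs.

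Both quantities are non-increasing in $s$, since an agent can wait on $B$.

### 2.4 Known results

**Theorem 5 ([Charrier et al., 2019]).** *A sight-moveable graph has a covering execution with $n$ agents if and only if $n\ge r$.*

We recall the underlying construction (see also [Queffelec et al., 2020]) in the form that we need. For each node $z\neq B$, fix a shortest communication path $B=p_0,p_1,\dots,p_d=z$. For $0\le i<d$, fix a simple movement path $P_i$ from $p_i$ to $p_{i+1}$ inside $S(p_i)$.

The *route* of $z$ is a sequence of pairs called *stops*. It begins with $(B,0)$. Then, for $i=0,\dots,d-1$, it lists the pairs $(x,i)$, where $x$ runs through $P_i$ without its first node.

A group of at least $r$ agents is *deployed* at the stop $(x,i)$ of this route if it has one agent on each of $p_1,\dots,p_i$ and all its other agents on $x$. The latter form the *head*, which is nonempty because $i\le r-1$. The group advances to the next stop in one step: the head moves, and leaves one agent on $p_{i+1}$ if the index increases.

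## 3 Sight-Moveable Topological Graphs

### 3.1 Upper bounds

**Lemma 6.** *No route repeats a stop, and all routes together use at most $3N$ distinct stops.*

*Proof.* The paths $P_i$ are simple. For any stop $(x,i)$, the node $x$ sees a node of depth $i$, so $|d(x)-i|\le1$. ∎

Following each route forth and back gives a first bound.

**Proposition 7.** $T_0(N)\le 6N^2$.

To do better, we group together nodes whose routes meet shortly before their ends. Two spare agents are enough to pass from one such route to another. However, one of them must first reach the current relay position of the other route, which may be far away. We organize these trips so that their total length is linear for each group.

**Theorem 8.** *Every sight-moveable graph with $N$ nodes and radius $r$ has a covering execution with $r+2$ agents and makespan at most $38N^{3/2}$. It can be computed in polynomial time.*

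*Proof.* Let $D=\lceil\sqrt N\rceil$. A node whose route has fewer than $D$ stops is visited by a round trip of at most $2D$ steps. For every other node, call the last $D$ stops of its route its *tail*.

Choose a maximal set of nodes with pairwise disjoint tails, and call them *centers*. By Lemma 6, there are at most $3N/D$ centers. Assign each node that has a tail to one center whose tail shares a stop with its own.

Fix a center $c$, and let $z_1,\dots,z_q$ be the nodes assigned to it. We will visit them by a round trip from the base of at most $8N+7Dq$ steps.

For each $a$, let $\sigma_a=(x_a,i_a)$ be a stop common to the tails of $z_a$ and $c$. Let $u_a$ be the node $p_{i_a}$ of the route of $z_a$. Thus $u_a\in S(x_a)$.

One agent is the *scout*, and the other $r+1$ form the *convoy*. Let $\sigma=(x,i)$ be a stop in the tail of $c$, and let $w\in S(x)$. The *state* $[\sigma,w]$ is the configuration in which the convoy is deployed at $\sigma$ on the route of $c$ and the scout is on $w$. In a state, the scout may move freely inside $S(x)$.

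**Fact 9 (Visit).** *From $[\sigma_a,u_a]$, the agents can visit $z_a$ and return to $[\sigma_a,u_a]$ within $2D$ steps.*

*Proof.* The head has $r+1-i_a$ agents. One of them stays on $x_a$ and keeps the scout connected. The other $r-i_a$ follow the route of $z_a$ from $\sigma_a$, with the scout serving as the relay $p_{i_a}$ of that route. They must leave $d(z_a)-1-i_a<r-i_a$ further relays, so one of them reaches $z_a$. This takes fewer than $D$ steps, which are then reversed. ∎

**Fact 10 (Handover).** *If $[\sigma,w]$ and $[\sigma',w]$ are both states, each can be reached from the other within $2D$ steps.*

*Proof.* By reversibility, assume that $\sigma=(x,i)$ precedes $\sigma'=(x',i')$. One agent of the head waits on $x$, while the other $r$ agents of the convoy advance to $\sigma'$. The waiting agent sees both the scout and the relay $p_i$ of the route of $c$, which remains occupied or is the base.

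The scout now sees the head on $x'$. The waiting agent can therefore follow the route to $x'$, always seeing one of $p_i,\dots,p_{i'}$. Each of the two phases takes fewer than $D$ steps. ∎

We now plan the trips of the scout. Let $F_0$ be the set of nodes that occur in the tail of $c$. For $a=1,\dots,q$, take a simple movement path from $u_a$ to $x_a$ inside $S(x_a)$. Let $w_a$ be its first node in $F_{a-1}$, which exists since $x_a\in F_0$. Let $R_a$ be the part of the path from $u_a$ to $w_a$, and put $F_a=F_{a-1}\cup R_a$.

The number $|R_a|$ of edges of $R_a$ equals $|F_a\setminus F_{a-1}|$. Hence
$$\sum_{a=1}^q|R_a|\le N.$$
Call $a$ a *root* if $w_a\in F_0$. Otherwise, choose as its *parent* an index $a'<a$ with $w_a\in R_{a'}$. This defines a forest on the indices.

The procedure $\mathrm{Serve}(a)$ starts and ends in the state $[\sigma_a,w_a]$.

1. The scout walks along $R_a$ from $w_a$ to $u_a$.
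2. For each child $b$ of $a$, this walk pauses on $w_b$. The agents hand over to $[\sigma_b,w_b]$, run $\mathrm{Serve}(b)$, and hand over back. Fact 10 applies because $w_b\in S(x_a)\cap S(x_b)$.
3. With the scout on $u_a$, the agents visit $z_a$ by Fact 9.
4. The scout walks back to $w_a$.

The round trip begins with all $r+2$ agents advancing together to the tail of $c$. For each root $a$, they move in at most $D$ steps to a stop $\tau$ of this tail whose node is $w_a$. They are then in the state $[\tau,w_a]$. They hand over to $[\sigma_a,w_a]$, run $\mathrm{Serve}(a)$, and hand over back. After the last root, they return to the base.

Reaching the tail and returning cost at most $6N$ steps. Each index $a$ costs at most $2|R_a|+7D$ steps. The round trip thus takes at most $8N+7Dq$ steps. Summing over the centers and the nodes without a tail, the makespan is at most
$$\frac{3N}{D}\cdot 8N+7DN\le 38N^{3/2}.$$
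All choices are made greedily or by graph search. ∎

### 3.2 Lower bounds for at most three spare agents

We use gadgets in which a shortage of agents forces one relay to stand still.

**Definition 11 (Switch).** A *switch* of width $m$, delay $L$, depth $\alpha$ and penalty $\beta$ is a sight-moveable graph with an *entry*, *exits* $z_1,\dots,z_m$ and pairwise disjoint node sets $K_1,\dots,K_m$, with two properties.

1. Every node is at communication distance at most $\alpha$ from the entry, and every exit is at distance exactly $\alpha$.
2. Attach pairwise disjoint graphs at the entry and at the exits, each sharing only that node with the switch, with the base on the entry side. Suppose that, at some time of an execution, $z_j$ is occupied and the switch without its entry holds fewer than $\alpha+\beta$ agents. Then some agent is on a node of $K_j$ and does not move during the next $L$ steps.

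**Lemma 12.** *Fix $\alpha$ and $\beta$, and suppose that for all $m$ and $L$ there is a switch with these four parameters and $O(m+L)$ nodes. Then $T_s(N)=\Omega(N^{1+1/q})$ for all fixed integers $q\ge1$ and $0\le s<\beta q$. If the switches are straight, the same bound holds for $T_s^{\mathrm{st}}(N)$.*

*Proof.* Arrange switches of width $m$ in a tree with levels $q,q-1,\dots,1$, using delay $m^\ell$ at level $\ell$. The single switch of level $q$ has entry $B$. Each exit of a switch of level $\ell>1$ is the entry of its own switch of level $\ell-1$. Call the $m^q$ exits of level 1 *targets*.

Level $\ell$ has $m^{q-\ell}$ switches, so the graph has $O(qm^q)$ nodes. Its radius is $\alpha q$. By Lemma 3 it is sight-moveable, and it is straight if the switches are.

Consider a covering execution of makespan $T$ with $n=\alpha q+s$ agents. When a target is first visited, the $q$ exits leading to it, itself included, are occupied, because every communication path from $B$ to it contains them. Since $n<(\alpha+\beta)q$, one of the corresponding switches holds fewer than $\alpha+\beta$ agents outside its entry. Let $\ell$ be its level and $z_j$ its exit towards the target. Some agent is on a node of $K_j$ and stays there for $m^\ell$ steps. Charge the target to this level, this time and this agent.

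For a given $\ell$, cut time into windows of $m^\ell$ consecutive instants. There are at most $T/m^\ell+1$ windows. Once an agent is charged at level $\ell$, it does not move until the end of the window. Its node determines one exit of level $\ell$, which leads to $m^{\ell-1}$ targets. Therefore
$$m^q\le\sum_{\ell=1}^q\Big(\frac{T}{m^\ell}+1\Big)\,n\,m^{\ell-1}\le qn\Big(\frac Tm+m^{q-1}\Big).$$
This gives $T\ge m^{q+1}/(qn)-m^q$. Take $m=\Theta(N^{1/q})$. ∎

The next lemma is our means of checking the second property of a switch.

**Lemma 13.** *Let $X$ be a set of nodes, no two of which are joined by a movement edge. Suppose that $X$ separates $z$ from $B$ in the communication graph, with $z,B\notin X$. Suppose that at some time $z$ is occupied, one agent is on $X$, and all other agents are at movement distance more than $L$ from $X$. Then the agent on $X$ does not move during the next $L$ steps.*

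*Proof.* During these steps no other agent enters $X$. Movement edges are communication edges, so the agent that was on $z$ remains separated from $B$ by $X$. Hence $X$ is occupied at all these times, necessarily by the same agent. That agent cannot move within $X$. ∎

**Proposition 14.** *For all $m$ and $L$, there is a switch of width $m$, delay $L$, depth 4 and penalty 2 with $O(m+L)$ nodes.*

*Proof.* A *link* from nodes $x_1,\dots,x_m$ to nodes $y_1,\dots,y_m$ uses two shared nodes $f,g$ and private nodes $a_j,b_j$. For each $j$ it has the movement cycle
$$x_j\to f\to a_j\to y_j\to g\to b_j\to x_j$$
and the additional communication edges $x_j\sim a_j$, $x_j\sim y_j$ and $y_j\sim b_j$. Within the link,
$$
\begin{aligned}
S(x_j)&=\{b_j,x_j,f,a_j,y_j\}, & S(a_j)&=\{x_j,f,a_j,y_j\},\\
S(y_j)&=\{a_j,y_j,g,b_j,x_j\}, & S(b_j)&=\{y_j,g,b_j,x_j\}.
\end{aligned}
$$
Each of these sets is listed along a movement path, and $f$ and $g$ see only their movement neighbors. So the link is sight-moveable. Note that $S(x_i)\cap S(y_j)=\emptyset$ for $i\ne j$.

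Now take nodes $e$ and $u_j,v_j,w_j,z_j$ for $1\le j\le m$. Add the movement edges $e\to u_j$ and $w_j\to z_j$. Add one link from the $u_j$ to the $v_j$, and another from the $v_j$ to the $w_j$.

Stretch $e$ and the four shared nodes into paths of $2L+1$ copies each. The path of $e$ has the entry at one end, and the $u_j$ are attached to its other end. In each link, the $x_j$ and the $a_j$ are attached to opposite ends of the path of $f$. Likewise, the $y_j$ and the $b_j$ are attached to opposite ends of the path of $g$. The result is sight-moveable by Lemma 3. Put $K_j=\{u_j,v_j\}$.

The nodes $u_j,v_j,w_j,z_j$ are at communication distances $1,2,3,4$ from the entry. Every node of a link is within distance 2 of some $x_j$. This proves the first property.

For the second, suppose that $z_j$ is occupied and that at most five agents are in the switch outside its entry. The occupied nodes then provide a communication path of length at most 5 from the entry to $z_j$. The sets $U=\{u_1,\dots,u_m\}$ and $U'=\{v_1,\dots,v_m\}$ are separators, so this path meets some $u_i$, then some $v_{i'}$, and then $w_j$. Crossing a link takes one edge if the two indices agree, and at least three otherwise. Hence $i=i'=j$.

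Four agents are thus on $u_j,v_j,w_j,z_j$, and there is at most one more in the switch outside its entry. The entry, $U$, $U'$ and the set of all $w_i$ and $z_i$ are pairwise at movement distance more than $2L$. The fifth agent is therefore within distance $L$ of at most one of $U$ and $U'$. Lemma 13 applies to the other set. ∎

Apply Lemma 12 to this switch with $q=1$ and $q=2$. Together with Proposition 7 and Theorem 8, we obtain:

**Theorem 15.** *$T_0(N)$ and $T_1(N)$ are $\Theta(N^2)$. $T_2(N)$ and $T_3(N)$ are $\Theta(N^{3/2})$.*

### 3.3 Lower bounds for more spare agents

Trees of switches suggest that every further pair of spare agents lowers the exponent again. This is false.

**Theorem 16.** *Let $3\le n=o(\log N/\log\log N)$. For all large $N$, there is a sight-moveable graph with at most $N$ nodes and radius at most 3 in which every covering execution with at most $n$ agents has makespan at least*
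$$N^{3/2}\,2^{-O(\sqrt{n\log n\log N})}=N^{3/2-o(1)}.$$

The nodes will be words of length $k$, with $m$ possible values at each position. The fleet can acquire a value that none of its agents holds only by crossing a long corridor. Corridors are needed to make the graph sight-moveable, but it suffices to place them at words that are about half blank. There are roughly $m^{k/2}$ such words among roughly $m^k$ nodes, so the corridors can have length close to $\sqrt N$.

*Proof.* Let $Q=n+2$. Let $h\ge Q$, $k=2h$ and $m\ge kQ$ be integers, to be chosen at the end.

**Letters.** The letters are a blank $0$ and the pairs $(a,t)$, with a *value* $a\in\{1,\dots,m\}$ and a *level* $t\in\{1,\dots,Q\}$. We identify $(a,0)$ with $0$ for every $a$. The letters thus form $m$ paths of length $Q$ glued at $0$. A letter of level $Q$ is a *tip*, and a letter of level between $1$ and $Q-1$ is *inner*.

Two letters are *close* if they can be written $(a,t)$ and $(a,t')$ with $|t-t'|\le1$. They are *compatible* if they are close, or if they can be written $(a,t)$ and $(a,Q)$. In particular, $0$ is compatible with every tip, and compatible tips are equal.

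**Nodes.** The nodes of a graph $G$ are the words of length $k$ that satisfy the following condition:

$(\ast)$ for $1\le t\le Q-1$, at most $Q-t$ positions hold an inner letter of level at least $t$.

In particular, a node has at most $Q-1$ inner letters. Lowering the level of an inner letter preserves $(\ast)$. The base is the blank word. Let $I(x)$ be the set of positions at which $x$ has a tip.

**Communication.** Nodes $x$ and $y$ see each other if $x_j$ and $y_j$ are compatible for all $j$, and
$$|I(x)\setminus I(y)|\le h,\qquad |I(y)\setminus I(x)|\le h.$$

**Movement.** Apart from loops, movement edges join nodes $x,y$ that differ at a single position $j$. There are two kinds.

- A *short* edge joins them if $x_j$ and $y_j$ are close.
- A *long* edge joins them if $y_j$ is a tip, $x_j$ is compatible with it but not close to it, and $|I(y)|\le h$. We call $x$ its lower end and $y$ its upper end.

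Every movement edge is a communication edge.

**Fact 17.** *$G$ is sight-moveable.*

*Proof.* Fix a node $x$. Define the word $x^-$ by lowering every inner letter of $x$ by one level and replacing every tip by $0$. For $1\le t\le Q-1$, the word $x^-$ has at most $Q-t-1$ inner letters of level at least $t$.

Call a word *tidy* if its letter at each position $j$ is either $x^-_j$ or a tip. By the previous count, any word that differs from a tidy word in at most one position satisfies $(\ast)$.

Let $y\in S(x)$. We move $y$ to $x$ in five phases, treating one position at a time.

1. Lower each inner letter $y_j$ to $x_j^-$ along short edges. If $x_j=(a,t)$ is inner, then $y_j$ is close to it and descends to $(a,t-1)$. If $x_j=(a,Q)$, then $y_j$ has value $a$ and descends to $0$. If $x_j=0$, then $y_j$ has level 1 and descends to $0$. Moreover, wherever $y_j$ was already $0$, compatibility forces $x^-_j=0$. So $y$ is now tidy.
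2. While $I(x)\cap I(y)\neq\emptyset$ and $|I(x)\setminus I(y)|<h$, lower a common tip to $0$ along short edges. At the end, either $I(y)=I(y)\setminus I(x)$, or at least $h$ of the $2h$ positions are outside $I(y)$. In both cases $|I(y)|\le h$.
3. For each $j\in I(y)\setminus I(x)$, replace $y_j$ by $x^-_j$. This is a long edge, because $x^-_j$ is compatible with $y_j$, its level is at most $Q-2$, and $|I(y)|\le h$.
4. For each $j\in I(x)\setminus I(y)$, raise $y_j$ from $0$ to $x_j$ along short edges.
5. At each position where $x$ is inner, raise $y_j$ from $x_j^-$ to $x_j$.

Phase 1 only lowers inner letters. In phases 2 to 4, the word differs from a tidy word in at most one position. In phase 5, it is obtained from $x$ by lowering inner letters. So $(\ast)$ holds throughout.

Every letter placed at position $j$ is compatible with $x_j$. The set $I(y)\setminus I(x)$ never grows. The set $I(x)\setminus I(y)$ grows only in phase 2, and not beyond size $h$. The whole path therefore lies in $S(x)$. ∎

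Let $D=m^{h-Q}$. We obtain $G'$ by replacing each long edge with a *corridor*: a movement path of length $D$ whose $D-1$ interior nodes are copies of the lower end. This is a stretching of $G$, with a projection $\pi$. So $G'$ is sight-moveable.

**Fact 18.** *$G'$ has radius at most 3 and at most $2((Q+1)m)^k$ nodes.*

*Proof.* A node $x$ of $G$ sees the word obtained by raising its inner letters to tips, since there are at most $Q-1\le h$ of them. That word sees the word obtained by keeping $h$ of its tips, or all of them if it has fewer, and blanking the rest. The last word sees the base. The same bound follows for the copies.

$G$ has at most $((Q+1)m)^k$ nodes. An upper end of a long edge has at most $h+Q-1$ non-blank letters. Choosing levels and then values, there are at most $(Q+1)^km^{h+Q-1}$ such words, and each is the upper end of at most $kQ$ long edges. The corridors thus add at most $kQ(Q+1)^km^{k-1}\le((Q+1)m)^k$ nodes. ∎

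Call the $m^k$ words that consist only of tips *targets*.

**Fact 19.** *During any $D$ consecutive instants of an execution in $G'$ with at most $n$ agents, at most $n^k$ targets are visited.*

*Proof.* Let the window start at time $t_0$. Say that a value $a$ is *present* at position $j$ if, at time $t_0$, some agent is on a word $y$, or inside a corridor with upper end $y$, such that $y_j$ is non-blank with value $a$. At most $n$ values are present at each position. It suffices to show that the targets visited in the window use only present values.

Fix a position $j$ and a value $a$ that is not present there. Define the *height* of a node $v$ to be $t$ if $\pi(v)_j=(a,t)$ with $t\ge1$, and $0$ otherwise. At time $t_0$ all agents have height $0$. Suppose that some agent has height more than $n$ during the window, and let $t_1$ be the first such time.

We claim that no agent has height $Q=n+2$ at time $t_1$. Such an agent would have gained at least two in its last step. It would therefore have left a corridor through its upper end $y$, with $y_j=(a,Q)$. It was not inside this corridor at time $t_0$, since $a$ is not present. It was not on $y$ earlier in the window, by the choice of $t_1$. So it crossed the whole corridor from the lower end, and $t_1\ge t_0+D$. This is outside the window, which proves the claim.

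At time $t_1$, all agents therefore have height less than $Q$, and one has height $n+1$. If two nodes of height less than $Q$ see each other, compatibility at position $j$ shows that their heights differ by at most one. The base has height $0$. So the communication path from that agent to the base contains occupied nodes of all heights $1,\dots,n+1$. This is impossible with $n$ agents. ∎

By Fact 19, a covering execution of makespan $T$ satisfies $(T/D+1)\,n^k\ge m^k$. Since $m\ge2n$,
$$T\ge\frac{m^{3h-Q}}{2n^k}.$$

It remains to choose the parameters. Take
$$h=\Big\lceil\sqrt{Q\log N/\log Q}\,\Big\rceil,\qquad m=\Big\lfloor\frac{(N/2)^{1/k}}{Q+1}\Big\rfloor .$$
The assumption on $n$ gives $Q=o(h)$ and $k=o(\log N/\log\log N)$. Hence $m=(\log N)^{\omega(1)}$, and the requirements $h\ge Q$ and $m\ge kQ$ hold for large $N$. By Fact 18, $G'$ has at most $N$ nodes. Finally, $(N/2)^{1/k}/(2Q+2)\le m\le N^{1/k}$ yields
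$$T\ge N^{3/2}\,2^{-O(k\log Q+(Q/k)\log N)}=N^{3/2}\,2^{-O(\sqrt{n\log n\log N})}.\qquad∎$$

From Theorem 8, and Theorem 16 with $n=s+3$, we have:

**Theorem 20.** *If $2\le s=o(\log N/\log\log N)$, then $T_s(N)=N^{3/2-o(1)}$.*

## 4 Straight Topological Graphs

### 4.1 Upper bounds

In a straight graph, a relay left where two routes meet already sees the current path $P_i$ of both. Changing routes costs one agent and no time, so it can be done at several scales.

**Proposition 21.** *For all $s\ge0$, we have $T^{\mathrm{st}}_s(N)\le 42(s+1)N^{1+1/(s+1)}$, and such an execution can be computed in time polynomial in $N$ and $s$. In particular, $\lceil\log_2N\rceil$ spare agents give makespan $O(N\log N)$ on straight graphs.*

*Proof.* By Proposition 7, we may assume $s\ge1$. Choose the routes so that the nodes of each path $P_i$ see each other pairwise. Let $b=\lceil N^{1/(s+1)}\rceil\ge2$.

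Pad every route at its beginning with sufficiently many copies of $(B,0)$. These take no time to traverse and need not be stored. Starting from its end, cut the route into blocks $1,\dots,s$ of $b,b^2,\dots,b^s$ stops. The remaining initial part is block $s+1$.

Let $Z_0=V\setminus\{B\}$. For $1\le\ell\le s$, let $Z_\ell$ be a maximal subset of $Z_{\ell-1}$ whose $\ell$-th blocks pairwise share no stop. At most one of these blocks contains $(B,0)$, and each of the others has $b^\ell$ distinct stops. By Lemma 6,
$$|Z_\ell|\le 3N/b^\ell+1\qquad(0\le \ell\le s).$$
For each $y\in Z_{\ell-1}$, choose a *parent* $z\in Z_\ell$ and a stop common to the $\ell$-th blocks of $y$ and $z$. We allow $z=y$.

Say that the agents are *at the stop $(x,i)$ of $z$ with excess $e$* if:

- at most $i+e$ agents are parked, and together with the base they are connected;
- a parked agent or the base sees the whole path $P_i$ of the route of $z$;
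- all other agents are on $x$.

If $e\le s$, some agent is not parked, since $i\le r-1$. The agents can advance to the next stop with the same excess, parking an agent on $p_{i+1}$ when the index increases. Suppose next that $e<s$ and that $(x,i)$ is also a stop of $y$. Parking an agent on $x$ puts the agents at this stop of $y$ with excess $e+1$, because $x$ sees the whole path $P_i$ of $y$.

For $z\in Z_\ell$, the procedure $\mathrm{Explore}(z,\ell)$ starts at a stop in block $\ell+1$ of $z$, with excess $s-\ell$. The agents advance to the end of the route. If $\ell\ge1$, they pause at the stop chosen for each child $y\in Z_{\ell-1}$ of $z$. There they park an agent, run $\mathrm{Explore}(y,\ell-1)$, and release that agent. After reaching $z$, they retrace their steps along the route to the starting stop.

Run $\mathrm{Explore}(z,s)$ from the base for each $z\in Z_s$. Then $\mathrm{Explore}(z,\ell)$ is called exactly once for every $\ell$ and every $z\in Z_\ell$, so all nodes are visited.

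Not counting its recursive calls, a call takes at most $6N$ steps. If $\ell<s$, it also takes at most $2(b+\dots+b^{\ell+1})\le4b^{\ell+1}$ steps. As $N\le b^{s+1}$, every call takes at most $6\min(N,b^{\ell+1})$ steps. Each of the $s+1$ levels therefore costs at most $18Nb+6N\le21Nb$ steps, and $b\le2N^{1/(s+1)}$. ∎

### 4.2 Lower bounds

**Proposition 22.** *For all $m$ and $L$, there is a straight switch of width $m$, delay $L$, depth 2 and penalty 1 with $O(m+L)$ nodes.*

*Proof.* Take nodes $e,f$ and $u_j,z_j$ for $1\le j\le m$. Add the movement paths $e\to u_j\to f\to z_j$ and the communication edges $u_j\sim z_j$. The graph is straight, since $u_j,f,z_j$ see each other pairwise.

Stretch $e$ and $f$ into paths of $2L+1$ copies. The first has the entry at one end, and the $u_j$ are attached to its other end. The $u_j$ and the $z_j$ are attached to opposite ends of the second. Put $K_j=\{u_j\}$. Every node is within communication distance 2 of the entry, and the exits are at distance exactly 2.

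The only communication path of length at most 2 from the entry to $z_j$ passes through $u_j$. So if $z_j$ is occupied and at most two agents are in the switch outside its entry, they are on $u_j$ and $z_j$. Lemma 13 then applies with $X=\{u_1,\dots,u_m\}$. ∎

From Propositions 21 and 22, and Lemma 12 with $q=s+1$, we have:

**Theorem 23.** *For every fixed $s\ge0$, $T_s^{\mathrm{st}}(N)=\Theta(N^{1+1/(s+1)})$.*

## 5 Related Work

| Spare agents | Sight-moveable | Straight |
|---|---|---|
| $0$ | $\Theta(N^2)$ | $\Theta(N^2)$ |
| $1$ | $\Theta(N^2)$ | $\Theta(N^{3/2})$ |
| $2$ | $\Theta(N^{3/2})$ | $\Theta(N^{4/3})$ |
| $3$ | $\Theta(N^{3/2})$ | $\Theta(N^{5/4})$ |
| fixed $s\ge4$ | $N^{3/2-o(1)}$ | $\Theta(N^{1+1/(s+1)})$ |

*Figure 1: Worst-case coverage time.*

Theoretical work on connected planning has mostly concerned decision problems. Tateo et al. [2018] proved that reachability is PSPACE-complete. Charrier et al. [2019; 2020] did the same for coverage. They also showed that, on sight-moveable graphs, feasibility is tractable while coverage within a time bound given in unary is NP-complete. Queffelec et al. [2020] use the construction of Section 2.4 to prove the completeness of a search algorithm on this class when all agents start at the base.

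The closest study of our question that we know of is experimental. Scherer and Rinner [2019] compare surveillance heuristics on grids, and observe that their ranking can change once the fleet exceeds the minimum needed for a relay chain. Sinay et al. [2017] study the speedup obtained by connected robots on trees. Mutzari et al. [2025] give fixed-parameter algorithms for coverage under proximity constraints, and approximation schemes on trees. These works do not bound the coverage time of sight-moveable graphs in terms of spare agents.

Several of our ideas have counterparts for graph spanners. The count in Lemma 6 is the standard observation that a node is adjacent to at most three levels of a breadth-first search. Clustering at scale $\sqrt N$ at the price of two additional hops goes back to Aingworth et al. [1999]. The nested sets of Proposition 21 follow the pattern of Thorup and Zwick [2005], and Theorem 23 resembles the trade-off between depth and weight of spanning trees of Dinitz et al. [2008]. Theorem 16 is analogous to the result of Abboud and Bodwin [2017], also proved with a product construction, that no constant additive error brings the size exponent of spanners below $4/3$. Those results concern static structures and do not account for the time needed to move the relays. Condition $(\ast)$ is the classical condition defining parking functions.

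## 6 Conclusion

Among constant numbers of spare agents, two are necessary and sufficient to reach the best worst-case exponent on sight-moveable graphs. On straight graphs, the exponent keeps decreasing towards 1. The two classes have the same feasibility criterion, so this difference appears only when time is measured.

For fixed $s\ge4$, our bounds on $T_s(N)$ differ by a factor $2^{O(\sqrt{\log N})}$, and we do not know whether $T_s(N)=\Theta(N^{3/2})$. The graphs of Theorem 16 have size at least exponential in the number of agents. This leaves open whether polylogarithmically many spare agents give near-linear coverage time on all sight-moveable graphs. It would also be useful to determine the exponents when the movement graph is planar or a grid.
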